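# Spectral Scan Score Statistics and the Minimax Delay for Detecting a Hidden Cluster in Network Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scan score statistics detect a clustered change in a Hawkes network by searching a given list of clusters. We ask how well the same scores can do when there is no list. In a homogeneous network with $M$ nodes and decay rate $\beta$, an unknown set of $fM$ nodes becomes a cluster of strength $\theta$, while all mean event rates stay unchanged. We determine the minimax detection delay to first order, for every fraction $f$, every strength, and average run lengths ranging from superlinear to exponential in $M$. We also replace the scan over a list by the largest eigenvalue of the score matrix. This procedure runs in polynomial time and needs neither $f$ nor $\theta$. For a range of run lengths that includes all superlinear polynomials in $M$, it is asymptotically optimal among all stopping rules if and only if
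$$\frac1{f(1-f)}\le \frac92+\frac{3\beta^2}{2(\beta-\theta)^2}.$$
Although the score is designed for weak changes, it is therefore optimal for more clusters when the change is strong.

## 1. INTRODUCTION

A Hawkes network describes events that trigger further events at other nodes, such as posts, trades or neuronal spikes. A network can reorganize without becoming busier. For instance, a group of users may begin to respond more to each other and less to everybody else. Mean event rates then carry no signal, and the group is usually not known beforehand.

Sequential change-point detection seeks the shortest delay subject to an average run length (ARL) of at least $\gamma$ before a false alarm. For a fixed model, the answer is asymptotically $\log\gamma$ divided by a Kullback–Leibler (KL) rate (Lorden, 1971; Lai, 1998). This formula ignores the cost of searching exponentially many clusters.

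For Hawkes networks, Li et al. (2017) use a generalized likelihood ratio, and Wang et al. (2021) develop a CUSUM procedure for a known alternative. Zhang, Wang and Xie (2022), our starting point, avoid estimating the alternative by scanning standardized scores over prescribed clusters. Several works address unknown structure. Hajjouz and Avksentieva (2025) give order-of-magnitude detectability conditions for a planted set with elevated activity. Chevallier and Ost (2024) show that, up to logarithmic factors, an observation time proportional to the network size is needed and suffices to recover communities of interacting binary chains. Low-rank changes have been studied for independent Gaussian vectors by Xie, Xie and Moustakides (2020), and offline for autoregressions by Enikeeva, Klopp and Rousselot (2023). To our knowledge, no sharp delay is known for a hidden cluster in a Hawkes network.

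In this paper, we ask whether the score statistics can dispense with the list of clusters at no cost in delay. We compute the delay of a spectral scan of the score matrix, compute the minimax delay over all stopping rules, and find exactly when the two agree.

The closest sharp results concern spiked random matrices. These include the eigenvalue transition of Baik, Ben Arous and Péché (2005) and the mutual information formulas of Barbier et al. (2016), Lelarge and Miolane (2019) and Miolane (2017). As $\theta\to0$, our boundary becomes the value $f(1-f)=1/6$ found by Barbier et al. for two unequal communities. We borrow overlap concentration through a side channel (Barbier and Macris, 2019), the Hamilton–Jacobi method (Mourrat, 2020), and truncated second moments (Perry et al., 2018; Mossel, Sly and Sohn, 2024). The matrix results do not apply directly, because our data are dependent and every node produces only $O(1)$ events per unit time.

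Section 2 collects background, and Section 3 states the problem. Section 4 presents the procedure and the main theorems. Section 5 evaluates the formulas, and Section 6 concludes. Proofs are in the appendices.

## 2. PRELIMINARIES

The data are events $(t_k,u_k)$ with times $t_1<t_2<\cdots$ and nodes $u_k\in[M]$. Let $\mathcal H_t$ be the history up to $t$, let $N_p$ count the events at node $p$, and put $N=\sum_pN_p$. In a Hawkes network with base rate $\mu>0$, decay rate $\beta$ and influence matrix $\mathbf A=(\alpha_{p,p'})$, event $k$ adds $\alpha_{u_k,p}e^{-\beta(t-t_k)}$ to the intensity $\lambda_p(t)$ for $t>t_k$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $C$ do not depend on $M$. Besides standard martingale and concentration inequalities, we use three results.

**(P1) Universality** (Brailovskaya and van Handel, 2024, Section 2.2.1, applied to the self-adjoint dilation). Let $X=\mathbb EX+\sum_kX_k$ be a $d_1\times d_2$ matrix, with independent centered summands satisfying $\|X_k\|\le R$. Let $X^G$ be Gaussian with the same mean and covariance. Put
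$$v^2=\max\Big\{\Big\|\sum\mathbb EX_kX_k^\top\Big\|,\Big\|\sum\mathbb EX_k^\top X_k\Big\|\Big\},\qquad v_*^2=\sup_{|x|=|y|=1}\operatorname{Var}(x^\top Xy).$$
With probability at least $1-(d_1+d_2)e^{-t}$,
$$\big|\|X\|-\|X^G\|\big|\le C(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt).$$

**(P2) Gaussian comparison** (Slepian's inequality; see Gordon, 1985). Let the matrix $G$ and the vectors $\mathbf g,\mathbf h$ have independent standard normal entries. For a continuous deterministic $\phi$ and maxima over a compact set,
$$\mathbb P\{\max(x^\top Gy+\phi)\ge t\}\le2\,\mathbb P\{\max(|y|\mathbf h^\top x+|x|\mathbf g^\top y+\phi)\ge t\}.$$

**(P3) Poincaré inequality** (Last and Penrose, 2017, Chapter 18). A square-integrable functional of a Poisson process $\mathcal P$ with intensity $\nu$ satisfies
$$\operatorname{Var}F(\mathcal P)\le\int\mathbb E[F(\mathcal P+\delta_z)-F(\mathcal P)]^2\,\nu(dz).$$

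## 3. PROBLEM SETUP

Fix $0<\theta\le a<\beta$ and a rational $f\in(0,1)$. Let $M\to\infty$ with $fM$ an integer. Encode a cluster $V$ of size $fM$ by
$$\sigma_p=\sqrt{(1-f)/f}\quad(p\in V),\qquad \sigma_p=-\sqrt{f/(1-f)}\quad(p\notin V).$$
Then $\mathbf 1^\top\sigma=0$ and $|\sigma|^2=M$. At an unknown time $\tau$, the influence matrix changes from
$$\mathbf A_0=\frac aM\mathbf 1\mathbf 1^\top\qquad\text{to}\qquad \mathbf A_1=\mathbf A_0+\frac\theta M\sigma\sigma^\top .$$
Both matrices are nonnegative and have norm $a$.

We start every intensity at the equilibrium mean $\bar\lambda=\mu\beta/(\beta-a)$. Put $\bar\Lambda=M\bar\lambda$ and
$$\Lambda(t)=M\mu+(\bar\Lambda-M\mu)e^{-\beta t}+a\sum_{t_k<t}e^{-\beta(t-t_k)},\qquad Z(t)=\sum_{\tau<t_k<t}\sigma_{u_k}e^{-\beta(t-t_k)}.$$
The hypotheses are
$$H_0:\ \lambda_p(t)=\frac{\Lambda(t)}M,\qquad H_1:\ \lambda_p(t)=\frac{\Lambda(t)+\theta\sigma_pZ(t)}M.\tag{3.1}$$
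Unlike Zhang, Wang and Xie, we let pre-change events keep their influence after $\tau$. Erasing it would cause a conspicuous drop in the total intensity.

The event times have the same law under both hypotheses. Given all the times, the labels are independent and uniform under $H_0$. Under $H_1$,
$$\mathbb P(u_k=p\mid\text{times, earlier labels})=\frac{1+x_k\sigma_p}M,\qquad x_k=\frac{\theta Z(t_k)}{\Lambda(t_k)}.\tag{3.2}$$
With $\chi_k=\sigma_{u_k}$, the likelihood ratio is therefore $\mathcal L_\sigma=\prod_k(1+x_k\chi_k)$.

The ARL of a stopping time $T$ is $\mathbb E_\infty T$, its mean under $H_0$. We use Lorden's expected detection delay (EDD):
$$\mathrm{EDD}(T)=\max_\sigma\sup_{\tau\ge0}\operatorname{ess\,sup}\mathbb E_{\tau,\sigma}[(T-\tau)^+\mid\mathcal H_\tau],\qquad \mathrm{EDD}^*(\gamma)=\inf_{\mathbb E_\infty T\ge\gamma}\mathrm{EDD}(T).$$
Rules in this infimum may use $f$ and $\theta$. Throughout,
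$$\kappa=\beta-\theta,\qquad h=\frac{\beta^2}{\kappa^2}-1,\qquad c_*=c_*(\theta)=\frac4{\kappa h^2}=\frac{4(\beta-\theta)^3}{\theta^2(2\beta-\theta)^2}.$$

## 4. SPECTRAL SCAN SCORE DETECTION PROCEDURE

### 4.1. Spectral Scan Score Statistics

For a change at the start of the window $(t-w,t]$, the score for $\alpha_{p,p'}$ at $\mathbf A_0$ is
$$S_{t,w}^{(p,p')}=\int_{t-w}^t\ \sum_{t-w<t_j<t',\ u_j=p}e^{-\beta(t'-t_j)}\Big(\frac M{\Lambda(t')}N_{p'}(dt')-dt'\Big).$$
The score of a cluster is proportional to $\sigma^\top S_{t,w}\sigma$. Relaxing $\sigma$ to an arbitrary contrast gives an eigenvalue:
$$\Gamma_{t,w}=\frac2M\max\{v^\top S_{t,w}v:\ |v|=1,\ \mathbf 1^\top v=0\}.$$
Define
$$z_c(\vartheta)=\frac{2\beta}{\vartheta(2\beta-\vartheta)}+\frac{c\vartheta}{\beta-\vartheta},\qquad e(c)=\min_{0<\vartheta<\beta}z_c(\vartheta).$$

A *standard window* has length $w=cM$, with $c>0$ fixed, and is conditioned on a past for which $|\Lambda/\bar\Lambda-1|\le M^{-1/4}$ at its left endpoint. Let $\mathbb P_\sigma$ denote its law when the change occurs at that endpoint. Statements about standard windows are uniform over such pasts.

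**Theorem 4.1.** *In a standard window, the following hold.*

*(i) For every $\delta>0$ there is $C$ such that $\mathbb P_\infty\{\Gamma_{t,w}>e(c)+\delta\}\le\exp(-M^{1/4}/C)$ for large $M$.*

*(ii) Under $\mathbb P_\sigma$, if $c<c_*$, then $\Gamma_{t,w}\le e(c)+o_P(1)$. If $c>c_*$, then $\Gamma_{t,w}\to z_c(\theta)>e(c)$ in probability.*

### 4.2. Performance Metrics of the Stopping Time

Fix a small $\eta>0$. At times $t\in\eta M\mathbb N$, inspect the windows with $w\in\eta M\mathbb N$ and $0<w\le\min(t,M/\eta)$. Let $T_\eta$ be the first time that an inspected window has
$$\Gamma_{t,w}>e(w/M)+\eta,$$
or the first time that $\Lambda(t+)>2\bar\Lambda$, whichever is earlier. The second condition handles the extreme histories allowed by Lorden's criterion. The rule uses neither $f$ nor $\theta$.

**Theorem 4.2.** *For fixed $\eta$ and large $M$, $\mathbb E_\infty T_\eta\ge\exp(M^{1/4}/C)$. Moreover,*
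$$\liminf_{M\to\infty}\frac{\mathrm{EDD}(T_\eta)}M\ge c_*,\qquad \lim_{\eta\to0}\limsup_{M\to\infty}\frac{\mathrm{EDD}(T_\eta)}M=c_*.$$

### 4.3. The Minimax Delay

Let $\varsigma$ have the law of a uniformly chosen coordinate of $\sigma$. Let $I(r)$ be the mutual information, in nats, between $\varsigma$ and $\sqrt r\,\varsigma+\mathcal N(0,1)$. For $0\le q\le1$, put
$$\psi(r)=\frac r2-I(r),\qquad \psi^*(q)=\sup_{r\ge0}\Big\{\frac{rq}2-\psi(r)\Big\},\qquad \Phi(q)=\frac\kappa4\big(\sqrt{1+hq}-1\big)^2,$$
and define
$$d(s)=\inf_{0<q\le1}\frac{s+\psi^*(q)}{\Phi(q)}.\tag{4.1}$$
Appendix F shows that $0<d(0)\le c_*$. Let $\bar{\mathcal L}$ be the average of $\mathcal L_\sigma$ over all clusters of size $fM$.

**Theorem 4.3.** *In a standard window, under $\mathbb P_\sigma$:*

*(i) $M^{-1}\log\bar{\mathcal L}\to\mathcal F(c):=\max_{0\le q\le1}\{c\Phi(q)-\psi^*(q)\}$ in probability.*

*(ii) If $c<d(0)$, then $\bar{\mathcal L}=O_P(1)$.*

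**Theorem 4.4.** *If $\gamma/M\to\infty$ and $M^{-1}\log\gamma\to s\in[0,\infty)$, then*
$$\mathrm{EDD}^*(\gamma)/M\to d(s).$$

**Remark 4.1.** The variable $q$ measures how much of the cluster has been learned. At $q=1$, $\Phi(1)=\theta^2/(4\kappa)$ is the KL rate for a known cluster, and $\psi^*(1)$ is the entropy of $\varsigma$. This choice gives Lorden's formula with a union bound over clusters. The opposite limit, $q\to0$ with $s=0$, gives $c_*$.

### 4.4. Optimality of the Spectral Scan

**Theorem 4.5.** *Suppose that $\gamma/M\to\infty$ and $\log\gamma=o(M^{1/4})$. Then every $T_\eta$ has ARL at least $\gamma$ for large $M$, and*
$$\lim_{\eta\to0}\limsup_{M\to\infty}\frac{\mathrm{EDD}(T_\eta)}{\mathrm{EDD}^*(\gamma)}=\frac{c_*}{d(0)}.$$
*This ratio equals one if and only if*
$$\frac1{f(1-f)}\le\frac92+\frac{3\beta^2}{2(\beta-\theta)^2}.\tag{4.2}$$

In particular, the spectral scan is optimal at every strength when $f(1-f)\ge1/6$. For any fixed $f$, condition (4.2) holds once $\theta$ is close enough to $\beta$.

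## 5. EXAMPLES

The table evaluates the limiting formulas at $\beta=1$; it is not a simulation. The third column is the union-bound value of Remark 4.1 for $f=1/2$ and $s=0$. No entry depends on $\mu$ or on $a\in[\theta,1)$.

| $\theta$ | Spectral delay$/M$ | Union-bound delay$/M$ | Fractions satisfying (4.2) |
|---|---|---|---|
| 0.2 | 15.8 | 55.5 | 0.178 to 0.822 |
| 0.5 | 0.889 | 5.55 | 0.107 to 0.893 |
| 0.8 | 0.0347 | 0.866 | 0.024 to 0.976 |

## 6. CONCLUSION

Without a list of candidate clusters, the minimax delay is given by (4.1). For the run lengths in Theorem 4.5, the largest eigenvalue of the score matrix attains it exactly in the region (4.2). Elsewhere, our optimal rule averages over exponentially many clusters, and we do not know whether an efficient rule can match it. Heterogeneous pre-change networks and several simultaneous clusters also remain open.

## Appendix A. Auxiliary Estimates

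Put $\varepsilon=\bar\Lambda^{-1/2}$, $\ell=\Lambda/\bar\Lambda$ and $U=\varepsilon Z$. We always have $\ell\ge\mu/\bar\lambda$ and $\varepsilon|U|\le C\ell$, and $e^{\beta t}\ell(t)$ is increasing.

**Lemma A.1.** *Start the post-change process from a reachable state $(\ell,U)=(\ell_0,u)$. For large $M$:*

*(a) $\mathbb E(\ell(t)-1)^2\le e^{-(\beta-a)t}(\ell_0-1)^2+C/M$.*

*(b) $\mathbb EU(t)^4\le e^{-2\kappa t}u^4+C(1+\ell_0^2)$.*

*(c) For bounded $\ell_0$, both $\Lambda(t)$ and the count in any interval of length at most one are sums of $M$ i.i.d. variables with a uniformly bounded exponential moment.*

*(d) The KL divergence from the law started at $(\ell_0,u)$ to the law started at $(\ell_0,0)$ is at most $Cu^2$, on every horizon.*

*Parts (a) and (c) also hold under $H_0$.*

*Proof.* The generator sends $(\ell-1)^2$ to $-2(\beta-a)(\ell-1)^2+a^2\varepsilon^2\ell$. It sends $U^4$ to at most
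$$-4\kappa U^4+C\ell(1+U^2)\le-2\kappa U^4+C(1+\ell^2).$$
Gronwall's inequality gives (a) and (b).

The process $N$ is a superposition of $M$ independent univariate Hawkes processes with parameters $\mu,a,\beta$. For one of them and small $b>0$, the generator sends $e^{b\lambda}$ to
$$[\lambda(e^{ab}-1)-b\beta(\lambda-\mu)]e^{b\lambda}\le C-e^{b\lambda}.$$
Its count in $(t,t+1]$ is at most $e^\beta\lambda((t+1)+)/a$. This proves (c).

In (d), both intensities at node $p$ are at least $\mu$. They differ by $\theta\sigma_pu e^{-\beta t}/(\varepsilon M)$. The divergence is at most the integrated sum of the squared differences divided by $\mu$. ∎

Apply Chernoff's bound on a grid and use the monotonicity of $e^{\beta t}\ell(t)$. For $\ell_0=1$ and $B\ge2$, this gives
$$\mathbb P\Big\{\sup_{t\le t'\le t+1}\ell(t'+)>B\Big\}\le Ce^{-c_BM},\qquad c_B>0,\quad \lim_{B\to\infty}c_B=\infty.\tag{A.1}$$

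Call a window *regular* if, for all $t<t'$ in it,
$$|\ell(t)-1|\le M^{-1/9},\qquad \big|N(t,t']/\bar\Lambda-(t'-t)\big|\le M^{-1/9}(1+t'-t).$$
A standard window is regular with probability at least $1-e^{-\sqrt M/C}$. Indeed, on a grid of mesh $M^{-1/8}$, Bernstein's inequality controls all values of $\ell$ within $M^{-1/8}$ and all normalized cell counts within $M^{-1/4}$. Monotonicity extends these bounds between grid points.

**Lemma A.2.** *Suppose that $T$ stops whenever $\ell(t+)>B$. Suppose also that it tests windows of length $w=cM$ on a grid of mesh $\Delta$, using a test whose power in a standard window tends to one. Then*
$$\mathrm{EDD}(T)\le(1+o(1))(w+\Delta+\sqrt M).$$

*Proof.* At any post-change time before stopping, $\ell\le B$ and $|U|\le C\sqrt M$. Consider the first tested window starting at least $\sqrt M$ later. By Lemma A.1(a,b), at its start $|\ell-1|\le M^{-1/4}$ with probability $1-o(1)$, and $U=O_P(1)$.

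Lemma A.1(d) and the inequality
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}\tag{A.2}$$
show that the test still has power $1-o(1)$, uniformly over histories. Repeating after each failure bounds the number of attempts by a geometric variable of mean $1+o(1)$. ∎

## Appendix B. Proof of Theorem 4.1

Condition on the times $t_1<\dots<t_n$ of a regular window, so $n\sim cM\bar\Lambda$. Define $n\times n$ matrices by
$$L_{kj}=\frac{e^{-\beta(t_k-t_j)}}{\Lambda(t_k)}\mathbb I(j<k),\qquad K=L+L^\top+\operatorname{diag}(1/\Lambda(t_k)).$$
The matrix $K$ is positive semidefinite. Indeed, $K_{jk}=b_jb_k\min(v_j,v_k)$, where $b_k=e^{-\beta t_k}/\Lambda(t_k)$ and $v_k=e^{2\beta t_k}\Lambda(t_k)$ is increasing.

Put
$$\hat k(\omega)=\frac{2\beta}{\beta^2+\omega^2},\qquad g_\vartheta=\vartheta-\frac{\vartheta^2}{2\beta}.$$
The exponential kernel satisfies $|1-\vartheta/(\beta+i\omega)|^2=1-g_\vartheta\hat k(\omega)$. This identity is what allows one statistic to serve all strengths. In this appendix, $\int$ denotes integration over $\mathbb R$ against $d\omega/(2\pi)$.

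**Lemma B.1.** *We have $\|L\|\le1/\beta+o(1)$ and $\|K\|\le2/\beta+o(1)$. Each row of $L$ has squared norm $O(1/M)$. For $0\le\vartheta<\beta$, $J=(I-\vartheta L)^{-1}$ and $j\ge1$,*
$$\frac1M\operatorname{tr}(J^\top K^jJ)\to c\int\frac{\hat k^j}{1-g_\vartheta\hat k}.\tag{B.1}$$

*Proof.* Regularity gives, for $j<k$,
$$\big|L_{kj}-\bar\Lambda^{-1}e^{-\beta(k-j)/\bar\Lambda}\big|\le CM^{-1/9}\bar\Lambda^{-1}e^{-\beta(k-j)/(2\bar\Lambda)}.$$
Summing over rows and columns proves the norm bounds.

Let $L_0$ be the circulant matrix with zero diagonal and other entries $\bar\Lambda^{-1}e^{-\beta((k-j)\bmod n)/\bar\Lambda}$. Then
$$\|L-L_0\|_F^2+\|K-L_0-L_0^\top\|_F^2=o(M).$$
The eigenvalues of $L_0$ are $\bar\Lambda^{-1}\sum_{l=1}^{n-1}e^{-(\beta+i\omega)l/\bar\Lambda}$, where $\omega$ runs over a grid in $(-\pi\bar\Lambda,\pi\bar\Lambda]$ with spacing asymptotic to $2\pi/(cM)$. They converge locally uniformly to $1/(\beta+i\omega)$ and are bounded by $C/(1+|\omega|)$.

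Write the trace as $\operatorname{tr}K^j+\operatorname{tr}K^j(JJ^\top-I)$. Directly, $\operatorname{tr}K/M\to c=c\int\hat k$. Every other term is an inner product of two matrices of Frobenius norm $O(\sqrt M)$. Replacing them by their circulant versions costs $o(M)$, and dominated convergence gives (B.1). ∎

For $0<|g|<\beta/2$, set
$$\Theta_0(g)=\frac1g+c\int\frac{\hat k}{1-g\hat k},\qquad \Theta_1(g)=c\int\frac{\hat k}{(1-g\hat k)(1-g_\theta\hat k)}.$$
Integration and partial fractions give
$$\Theta_0(g_\vartheta)=z_c(\vartheta)+c,\qquad \Theta_0(g)-\Theta_1(g)=g_\theta\frac{\Theta_0(g)-\Theta_0(g_\theta)}{g_\theta-g}.\tag{B.2}$$
The derivative $z_c'(\vartheta)$ has the sign of $c-c_*(\vartheta)$, and $c_*(\vartheta)$ decreases from infinity to zero. Thus $\Theta_0$ decreases and then increases on $(0,\beta/2)$. Its minimizer $g_+$ satisfies $\Theta_0(g_+)=e(c)+c$, and $g_+<g_\theta$ exactly when $c>c_*$.

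**Step 1: the cluster labels.** Under $\mathbb P_\sigma$, (3.2) says that $x=\theta L\chi$. Also, $\tilde\chi=\chi-x$ is a bounded martingale difference sequence with conditional variances $1+O(|x_k|)$. With $J=(I-\theta L)^{-1}$, we have $\chi=J\tilde\chi$. The rows of $LJ$ have norm $O(M^{-1/2})$, so Azuma's inequality gives $\max_k|x_k|=o_P(1)$.

Let $D=J^\top K^jJ$. The variable
$$\tilde\chi^\top D\tilde\chi-\sum_kD_{kk}\mathbb E[\tilde\chi_k^2\mid\text{earlier labels}]$$
is a martingale sum with variance $O(\|D\|_F^2)=O(M)$. Since $D_{kk}\ge0$ and $\operatorname{tr}D=O(M)$, it follows that $\chi^\top K^j\chi=\operatorname{tr}D+o_P(M)$. Put $b=K^{1/2}\chi/\sqrt M$. Summing a power series and using (B.1),
$$b^\top(I-gK)^{-1}b\to\Theta_1(g)\quad\text{in probability}.\tag{B.3}$$

Let $\phi_k$ be column $k$ of $K^{1/2}$, so $|\phi_k|^2\le1/(M\mu)$. Put $E=\sum_k\chi_k\phi_k\phi_k^\top$. Then
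$$\|E\|=o_P(1),\qquad \operatorname{tr}E=o_P(M).\tag{B.4}$$
For the contribution of $x$, use $\max|x_k|=o_P(1)$. For that of $\tilde\chi$, use the scalar and matrix Azuma inequalities (Tropp, 2012). The matrix variance parameter is $O(\|K\|/M)$, and the dimension is $O(M^2)$.

**Step 2: reduction to a Gaussian matrix.** Let $\xi_k$ be the projection of the coordinate vector of $u_k$ onto $\mathbf 1^\perp$, and put $X=\sum_k\xi_k\phi_k^\top$. The compensator in the score does not depend on $p'$. Hence $\Gamma_{t,w}$ is the largest eigenvalue on $\mathbf 1^\perp$ of
$$\sum_{j\ne k}K_{jk}\xi_j\xi_k^\top=XX^\top-\sum_k\frac{\xi_k\xi_k^\top}{\Lambda(t_k)}.\tag{B.5}$$
Under $H_0$, the labels are independent. Under $\mathbb P_\sigma$, they are independent given $\chi$, each uniform on $V$ or its complement, and we condition on $\chi$.

The last matrix in (B.5) is the compression of a diagonal matrix. Each diagonal entry is a sum of independent nonnegative terms of size $O(1/M)$. Its mean is $\operatorname{tr}K/M$ under $H_0$ and $\operatorname{tr}(K+\sigma_pE)/M$ under $\mathbb P_\sigma$. By Bernstein's inequality, all entries are within $\delta$ of their means with probability $1-e^{-M/C}$. These means tend to $c$, so it suffices to study $\|X\|^2-c$.

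Since $\operatorname{Cov}(\xi_k)\preceq CI/M$, (P1) applies with $v=O(1)$ and $R,v_*=O(M^{-1/2})$. Take its parameter $t$ to be a small multiple of $M^{1/4}$. Then $|\|X\|-\|X^G\||\le\delta$ with probability at least $1-\exp(-M^{1/4}/C)$.

Under $H_0$, $X^G=GK^{1/2}/\sqrt M$, where $G$ is standard Gaussian with $M-1$ rows.

Under $\mathbb P_\sigma$, use an orthonormal basis consisting of $\sigma/\sqrt M$ and contrasts within each group. The first row of $X^G$ is $b^\top$. The other rows are independent and centered, with covariance $K_i/M$ in group $i$. Here $K_i=K+\sigma_{(i)}E\preceq CK$, and $\sigma_{(i)}$ is the value of $\sigma$ on that group.

We may replace $K_i$ by $K$. Indeed, $D_i=K_i^{1/2}-K^{1/2}$ has norm $o_P(1)$ by (B.4). Splitting at the eigenvalue $\delta$ of $K$ gives
$$\|D_i\|_F^2\le\delta^{-1}\operatorname{tr}K\,\|D_i\|^2+C\operatorname{tr}\big(K\,\mathbb I(K\le\delta)\big).$$
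By the moment convergence (B.1), the last trace divided by $M$ has upper limit at most $c\int\hat k\,\mathbb I(\hat k\le\delta)$. This vanishes as $\delta\to0$, so $\|D_i\|_F^2=o_P(M)$. The bound $\mathbb E\|GD_i\|\le\sqrt M\|D_i\|+\|D_i\|_F$ justifies the replacement.

It remains to study
$$X_*=\begin{pmatrix}b^\top\\ GK^{1/2}/\sqrt M\end{pmatrix},$$
with $b=0$ under $H_0$.

**Step 3: upper bounds.** By (P2), we may compare $\|X_*\|$ with the maximum, over unit vectors $(v_0,v)$ and $y$, of
$$(v_0b+|v|b')^\top y+|v|\,|K^{1/2}y|\,|\mathbf h|/\sqrt M,\qquad b'\sim\mathcal N(0,K/M).$$
Fix $0<g<\beta/2$. Since $1=y^\top(I-gK)y+g|K^{1/2}y|^2$, Cauchy–Schwarz bounds the square of this expression by
$$(v_0b+|v|b')^\top(I-gK)^{-1}(v_0b+|v|b')+\frac{|v|^2|\mathbf h|^2}{gM}.$$
By concentration of Gaussian quadratic forms and (B.1), this is at most
$$\max\{b^\top(I-gK)^{-1}b,\ \Theta_0(g)\}+\delta$$
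with probability $1-e^{-M/C}$.

Taking $b=0$ and $g=g_+$ proves (i). If $c<c_*$, then (B.2) gives $\Theta_1(g_+)\le\Theta_0(g_+)$, and (B.3) proves the first claim of (ii). If $c>c_*$, take $g<g_+$ with $\Theta_0(g)=\Theta_0(g_\theta)$. Then $\Theta_1(g)=\Theta_0(g)$, so $\|X_*\|^2\le\Theta_0(g_\theta)+o_P(1)$.

**Step 4: the outlier.** We use the leave-one-out argument of Silverstein (1995). Let $y_i^\top$ be the Gaussian rows of $X_*$, and fix $\zeta$ with large imaginary part. Let $R=(\zeta I-\sum y_iy_i^\top)^{-1}$, and define $R_i$ by omitting term $i$. Put $g_i=[\zeta(1-y_i^\top R_iy_i)]^{-1}$. This is a diagonal entry of the resolvent of the Gram matrix, so $|g_i|\le1/\operatorname{Im}\zeta$. Moreover,
$$R-R_i=\zeta g_iR_iy_iy_i^\top R_i,\qquad \zeta R-I=\sum_i\zeta g_iR_iy_iy_i^\top.\tag{B.6}$$

For unit $v,v'$, the first identity gives $v^\top(R-R_i)v'=O_{L^2}(1/M)$. Since $R-R_i$ has rank one, $\operatorname{tr}K(R-R_i)=O(1)$. By Efron–Stein, $v^\top Rv'$ and $\operatorname{tr}(KR)/M$ have variance $O(1/M)$. Also $y_i^\top R_iy_i-\operatorname{tr}(KR_i)/M\to0$ in $L^2$. Consequently $g_i-\bar g\to0$ in $L^2$, where $\bar g=\mathbb Eg_i$, and
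$$1/\bar g=\zeta-\zeta\operatorname{tr}(K\,\mathbb ER)/M+o(1).$$

Taking expectations in the second identity of (B.6) gives $\|\zeta\mathbb ER-(I-\bar gK)^{-1}\|\to0$. Thus $\bar g\to g(\zeta)$, the unique small solution of $\Theta_0(g)=\zeta$. By the Schur complement formula, (B.3) and (B.2),
$$(\zeta I-X_*X_*^\top)^{-1}_{11}=\frac1{\zeta-\zeta b^\top Rb}\to\frac{1-g(\zeta)/g_\theta}{\zeta-\Theta_0(g_\theta)}.$$

The spectral measure at the first coordinate therefore converges to a compactly supported measure with this Stieltjes transform. The function $g(\zeta)$ continues analytically along $(\Theta_0(g_+),\infty)$, with values in $(0,g_+)$. If $c>c_*$, then $g_+<g_\theta$, so the transform blows up as $\zeta\downarrow\Theta_0(g_\theta)$. The support reaches this point, and $\|X_*\|^2\ge\Theta_0(g_\theta)-o_P(1)$. ∎

## Appendix C. Proof of Theorem 4.2

Under $H_0$, each window is standard except with probability $e^{-\sqrt M/C}$, by Lemma A.1(c). Theorem 4.1(i), (A.1) and a union bound give the ARL estimate.

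Take $\tau=0$. Only a bounded number of inspected windows end before $c_*M$, and all are shorter than $c_*M$. By Theorem 4.1(ii), Lemma A.1 and (A.2), with probability tending to one none raises an alarm. By (A.1), neither does the condition on $\Lambda$. This proves the lower bound.

Let $c_\eta$ be the least multiple of $\eta$ above $c_*$ for which $z_{c_\eta}(\theta)>e(c_\eta)+\eta$. By continuity, $c_\eta\to c_*$ as $\eta\to0$. For small $\eta$, Lemma A.2 gives $\limsup\mathrm{EDD}(T_\eta)/M\le c_\eta+\eta$. ∎

## Appendix D. Proof of Theorem 4.3

Shift the window to start at zero. By symmetry, we may draw the true $\sigma$ uniformly. Add a side observation $y_r=r\sigma+\mathbf B_r$, where $\mathbf B$ is an independent Brownian motion in $\mathbb R^M$. Define
$$F(t,r)=\log\operatorname*{avg}_{\sigma'}\big[\mathcal L_{\sigma'}(t)\,e^{\sigma'^\top y_r-rM/2}\big].$$
Brackets $\langle\cdot\rangle$ denote posterior averages given $\mathcal H_t$ and $y_r$. A posterior draw has the same joint law with the data as the true $\sigma$. Write $\rho=\sigma'^\top\sigma''/M$ for the overlap of two independent draws, and put $\bar q(t,r)=\mathbb E\langle\rho\rangle$. Estimates below are uniform for $t\le CM$ and bounded $r$.

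**Lemma D.1.** $\operatorname{Var}F(t,r)=o(M^2)$.

*Proof.* The law of $F$ does not depend on $\sigma$. The side observation contributes at most $rM$ to the variance, by the Gaussian Poincaré inequality.

Given $\sigma$, the events form a Poisson process of branching families (Hawkes and Oakes, 1974), with total intensity $O(M^2)$. By (P3) and tensorization of variance, it suffices to show that adding an independent family changes $F$ by $o_{L^2}(1)$.

Let its times be $\tau_1,\dots,\tau_j$. They are independent of $\sigma$ and the data, and $j$ has all moments. Put $e_{ik}=e^{-\beta(t_k-\tau_i)}\mathbb I(t_k>\tau_i)$. Fix a candidate $\sigma'$, and let $Z,x_k,\chi_k$ refer to it. Let $D_{\sigma'}$ be the change in
$$\log\mathcal L_{\sigma'}=\sum_k\big[\log(\Lambda(t_k)+\theta Z(t_k)\chi_k)-\log\Lambda(t_k)\big].$$
All arguments of the logarithms are at least $M\mu$. New event $i$ thus contributes at most $C(|Z(\tau_i)|+j)/M$ in absolute value. Old term $k$ changes by at most $C\sum_ie_{ik}/M$. Hence $\max_{\sigma'}|D_{\sigma'}|\le\Xi$, where $\Xi$ is bounded in $L^4$ by Lemma A.1(c).

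Expanding the old terms to first order gives, whatever the added labels are,
$$|D_{\sigma'}|\le C\sum_{i\le j}\Big[\frac{|Z(\tau_i)|+j}M+\Big|\sum_k\frac{e_{ik}(\chi_k-x_k)}{\Lambda(t_k)}\Big|+\frac1M\sum_ke_{ik}\Big(|x_k|+\frac jM\Big)\Big].$$
When $\sigma'$ is a posterior draw, we may compute the expectation of this bound as if it were the truth. The middle sum is then a martingale with variance $O(1/M)$, and $\mathbb E|Z|=O(\sqrt M)$. Therefore $\mathbb E\langle|D|\rangle=O(M^{-1/2})$. Finally, the change in $F$ satisfies
$$|\log\langle e^D\rangle|\le\min\{\Xi,\ e^\Xi\langle|D|\rangle\},$$
which tends to zero in $L^2$. ∎

**Lemma D.2.** *We have $\partial_r\mathbb EF=M\bar q/2$, where $\bar q\in[0,1]$ is nondecreasing in $r$. For every $R$,*
$$\int_0^R\mathbb E\langle|\rho-\bar q(t,r)|\rangle\,dr\to0.$$

*Proof.* Let $m_r$ and $\Sigma_r$ be the posterior mean and covariance, and put $Q_r=|m_r|^2/M=\langle\rho\rangle$. With $\tilde{\mathbf B}$ the innovation Brownian motion, Itô's formula gives
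$$dm_r=\Sigma_r\,d\tilde{\mathbf B}_r,\qquad dF=\tfrac M2Q_r\,dr+m_r^\top d\tilde{\mathbf B}_r.$$
This proves the first statements and gives
$$\int_0^\infty\mathbb E\|\Sigma_r\|_F^2\,dr\le M,\qquad \langle\rho^2\rangle-Q_r^2=\frac{\|\Sigma_r\|_F^2+2m_r^\top\Sigma_rm_r}{M^2}\le\frac{3\|\Sigma_r\|_F}M.\tag{D.1}$$
It remains to concentrate $Q_r$. By Lemma D.1 and the equation for $F$, the average of $Q$ over $[r,r+\delta]$ has variance $o(1)$ for fixed $\delta$. For $r'$ in this interval, the martingale property gives
$$\mathbb E|Q_{r'}-Q_r|\le2\big(\bar q(t,r+\delta)-\bar q(t,r)\big)^{1/2}.$$
The integral of the right side over $[0,R]$ is at most $2\sqrt{R\delta}$. Let $\delta\to0$. ∎

The next lemma identifies $\Phi(q)$ as the KL rate at overlap $q$.

**Lemma D.3.** *Fix a horizon $B$. Let $\pi_M$ be distributions on pairs $(\sigma,u)$ of a cluster and a reachable initial value of $U$, with a common $\ell_0\to1$. Suppose that $\pi_M(u^4)$ is bounded and that the overlap of two independent draws tends to $q\in[0,1]$ in probability. Then the KL divergence $\mathcal K_M$ of the $\pi_M$-mixture from the null law on $(0,B]$ satisfies*
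$$|\mathcal K_M-B\Phi(q)|\le C(1+\pi_M(u^2))+o(1),$$
*where $C$ does not depend on $B$ or $q$.*

*Proof.* Pass to a subsequence on which the law of $u$ converges to some $\pi$. Under the null, the martingales $W_\sigma(t)=\varepsilon\sum_{t_k\le t}\sigma_{u_k}$ have jumps $O(\varepsilon)$ and mutual brackets $\rho\int_0^t\ell$. Also $\ell\to1$ uniformly on $[0,B]$ in probability.

For finitely many independent draws from $\pi_M$, the martingale central limit theorem gives joint limits $W_i=\sqrt q\,Y+\sqrt{1-q}\,Y_i$, with independent Brownian motions $Y,Y_i$. Expanding the logarithm and using convergence of stochastic integrals (Kurtz and Protter, 1991), the likelihood ratios converge jointly to copies of
$$\mathcal L^u=\exp\Big(\theta\int_0^BU\,dW-\frac{\theta^2}2\int_0^BU^2dt\Big),\qquad dU=-\beta U\,dt+dW,\quad U(0)=u.$$
Thus, for each $R$, all moments of $\pi_M(\mathcal L\wedge R)$ converge to those of $\int\mathbb E[\mathcal L^u\wedge R\mid Y]\,\pi(du)$.

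Since $\log\mathcal L\le\sum x_k\chi_k$, Lemma A.1(b) gives $\mathbb E_\infty[\mathcal L(\log^+\mathcal L)^2]\le C_B(1+u^4)$. By convexity, the corresponding bound holds for the mixture. We may therefore remove the truncation and pass to the limit in the divergence.

By Girsanov's theorem, the limit of $\mathcal K_M$ is the divergence from Wiener measure of the law of $Y$ in the model
$$dY=\sqrt q\,\theta U\,dt+dB_1,\qquad dU=-\kappa U\,dt+\sqrt q\,dB_1+\sqrt{1-q}\,dB_2,\qquad U(0)\sim\pi,$$
with independent Brownian motions $B_1,B_2$. Conditioning on $U(0)$ increases this divergence by the mutual information between $U(0)$ and $Y$. Comparing with the initial value zero bounds that information by $\theta^2\pi(u^2)/(4\beta)$.

Given $U(0)=u$, the divergence is $\frac{q\theta^2}2\int_0^B(\mathbb EU^2-v)\,dt$, where the Kalman–Bucy error variance solves
$$v'=1-2\kappa v-q(1+\theta v)^2,\qquad v(0)=0.$$
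Both $\mathbb EU^2\to1/(2\kappa)$ and $v\to v_\infty$ at exponential rate at least $2\kappa$. The number $z=q\theta(1+\theta v_\infty)\ge0$ solves $z^2+2\kappa z=q\kappa^2h$. Hence
$$\frac{q\theta^2}2\Big(\frac1{2\kappa}-v_\infty\Big)=\frac{z^2}{4\kappa}=\Phi(q).\qquad∎$$

**Proof of part (i).** Put $\mathcal F_M(c,r)=\mathbb EF(cM,r)/M$. An increment of $\mathbb EF$ in time is an expected conditional divergence. By convexity, it lies between zero and the integral of $\theta^2\mathbb E(U^2/\ell)$. Thus the $\mathcal F_M$ are uniformly Lipschitz, and they are convex in $r$. Let $\mathcal F_\infty$ be a locally uniform subsequential limit.

At $c=0$, $\mathcal F_M(0,r)=r/2-I(\sigma;y_r)/M$. Subadditivity of mutual information and of conditional entropy gives
$$MI(r)-O(\log M)\le I(\sigma;y_r)\le MI(r).$$
Hence $\mathcal F_\infty(0,r)=\psi(r)$.

Apply Lemma D.3 to the posterior law of $(\sigma',U_{\sigma'}(t))$. Its assumptions hold in probability, after averaging over $r$, by Lemmas A.1 and D.2. The conditional divergence is at most $C_B(\ell+\langle U^2\rangle)$, which is bounded in $L^2$. Therefore
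$$\int_0^R\big|\mathbb E[F(t+B,r)-F(t,r)]-B\Phi(\bar q(t,r))\big|\,dr\le CR+o(1).$$
Sum over blocks, divide by $M$, and let first $M$ and then $B$ tend to infinity. Derivatives of convergent convex functions converge almost everywhere, so
$$\partial_c\mathcal F_\infty=\Phi(2\partial_r\mathcal F_\infty)\quad\text{a.e.}\tag{D.2}$$

The function
$$\mathcal G(c,r)=\max_{0\le q\le1}\{c\Phi(q)+rq/2-\psi^*(q)\}$$
is Lipschitz and convex. It solves (D.2) wherever it is differentiable, and $\mathcal G(0,\cdot)=\psi$ by convex duality.

To identify the two solutions, put $D=|\mathcal F_\infty-\mathcal G|$. Then $\partial_cD=b\,\partial_rD$ almost everywhere, with
$$b=2\int_0^1\Phi'\big(2v\,\partial_r\mathcal F_\infty+2(1-v)\,\partial_r\mathcal G\big)\,dv.$$
Since $\Phi$ is increasing and convex, $b$ is nondecreasing in $r$, and $0\le b\le b_0:=2\Phi'(1)$. Integration by parts gives, for almost every $c<R/b_0$,
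$$\frac d{dc}\int_0^{R-b_0c}D\,dr=(b-b_0)D\big|_{r=R-b_0c}-bD\big|_{r=0}-\int D\,d_rb\le0.$$
Thus $D=0$, and $\mathcal F_M\to\mathcal G$. Lemma D.1 at $r=0$ completes the proof. ∎

**Proof of part (ii).** Let $c<d(0)$.

*The overlap vanishes.* Since $\psi^*\ge d(0)\Phi$ and $\Phi(q)\ge q^2/C$, we have $\mathcal G(c,\delta)=O(\delta^2)$. The quantity
$$\mathbb E\langle\rho^2\rangle=\mathbb E\|\langle\sigma'\sigma'^\top\rangle\|_F^2/M^2$$
is nondecreasing in $r$. By (D.1), its value at $(w,0)$ is at most
$$\frac1\delta\int_0^\delta\bar q(w,r)\,dr+o(1)=O(\delta)+o(1).$$
It therefore tends to zero.

*A truncated second moment.* For a constant $B$, let $\Omega_\sigma$ be the event
$$\sup_{t\le w}\ell(t)\le2,\qquad U(w+)^2\le B,\qquad \int_0^w(\ell-1)^2\le B,\qquad \int_0^wU^4\le BM.$$
Appendix A gives $\mathbb P_\sigma(\Omega_\sigma^c)\le C/B+o(1)$. We claim that, for two clusters with small overlap $\rho$,
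$$\mathbb E_\infty[\mathcal L_\sigma\mathcal L_{\sigma'};\Omega_\sigma\cap\Omega_{\sigma'}]\le\exp\Big\{\frac c{2c_*}M\rho^2+CM\rho^4+C_B(1+|\rho|\sqrt M)\Big\}.\tag{D.3}$$

Put
$$U_\pm=\frac{U\pm U'}{\sqrt2},\quad \kappa_\pm=\kappa\sqrt{1\mp h\rho},\quad p_\pm=\frac{\beta-\kappa_\pm}{1\pm\rho}-\theta=O(|\rho|),\quad Q=\frac12\sum_\pm p_\pm U_\pm^2 .$$
Let $\Delta_pQ$ be the jump of $Q$ caused by an event at node $p$, and write $x=\theta\varepsilon U/\ell$. Under the null, $\mathcal L_\sigma\mathcal L_{\sigma'}\exp(Q-\int\Psi\,dt)$ is a nonnegative local martingale starting at one, where
$$\Psi=\frac\Lambda M\sum_p\big[(1+x\sigma_p)(1+x'\sigma_p')e^{\Delta_pQ}-1\big]-2\beta Q.$$

For uniform $p$, the variables $(\sigma_p\pm\sigma'_p)/\sqrt2$ are centered and uncorrelated, with variances $1\pm\rho$. Put $\bar U=1+|U|+|U'|$. When $\ell\le2$, $\varepsilon\bar U$ is bounded, and Taylor's formula gives
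$$\begin{aligned}\Psi={}&\sum_\pm\Big[\pm\frac{\rho\theta^2}2+(1\pm\rho)\Big(\theta p_\pm+\frac{p_\pm^2}2\Big)-\beta p_\pm\Big]U_\pm^2+\frac12\sum_\pm(1\pm\rho)p_\pm\\&+O\big(|\rho|\,|\ell-1|\bar U^2+|\rho|\varepsilon\bar U^3\big).\end{aligned}$$
Both square brackets vanish by the choice of $p_\pm$. The constant term is
$$\kappa-\frac{\kappa_++\kappa_-}2=\frac{\rho^2}{2c_*}+O(\rho^4).$$
On $\Omega_\sigma\cap\Omega_{\sigma'}$, the integrated remainder is at most $C_B|\rho|\sqrt M$ by Cauchy–Schwarz, and $|Q(w+)|\le C_B$. This proves (D.3).

*Conclusion.* The intersection of two uniform clusters is hypergeometric. Their overlap lies on a lattice of spacing $1/(f(1-f)M)$. For small $|z|$, Stirling's formula gives
$$\mathbb P(\rho=z)\le CM^{-1/2}\exp\{-Mz^2/2+CM|z|^3\}.$$
Define
$$\tilde{\mathcal L}=\operatorname*{avg}_{\sigma'}\big[\mathcal L_{\sigma'}\,\mathbb I(\Omega_{\sigma'},\ |\sigma^\top\sigma'|\le\delta M)\big].$$
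Because $c<d(0)\le c_*$, summing (D.3) gives $\mathbb E_\sigma[\tilde{\mathcal L};\Omega_\sigma]\le C_B$ for small fixed $\delta$.

The ratio $\tilde{\mathcal L}/\bar{\mathcal L}$ is a posterior probability. Since the overlap vanishes, its mean is at least $1-C/B-o(1)$. Hence
$$\mathbb P_\sigma(\bar{\mathcal L}>y)\le C/B+2C_B/y+o(1).$$
Let $y\to\infty$ and then $B\to\infty$. ∎

## Appendix E. Proof of Theorem 4.4

**Upper bound.** If $c>d(s)$, choose $s<s'<\mathcal F(c)$. At integer times $t\ge cM$, stop if $\bar{\mathcal L}>e^{s'M}$ for the last window of length $cM$. Also stop whenever $\ell(t+)>B$, where $c_B>s'$ in (A.1).

Since $\mathbb E_\infty\bar{\mathcal L}=1$, the false alarm probability per unit time is at most $Ce^{-s'M}$. The ARL therefore exceeds $\gamma$ for large $M$. Theorem 4.3(i) and Lemma A.2 give $\mathrm{EDD}\le(c+o(1))M$.

**Lower bound.** We adapt the argument of Lai (1998), choosing a change time at which the intensity is also typical. Let $c<d(s)$, $w=cM$ and $\mathbb E_\infty T\ge\gamma$. Put
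$$a_j=\mathbb P_\infty(T>jw),\qquad b_j=\mathbb E_\infty[(\ell(jw)-1)^2;\,T>jw].$$
Choose a finite $J$ with $A:=\sum_{j=0}^Ja_j\ge\gamma/(2w)$. Lemma A.1(a) gives $b_{j+1}\le b_j/2+Ca_j/M$, and $b_0=0$. Thus
$$\sum_{j\le J}b_j\le\frac{2CA}M,\qquad \sum_{j\le J}(a_j-a_{j+1})\le1\le\frac{2wA}\gamma.$$
Some $j$ with $a_j>0$ consequently satisfies both $b_j\le4Ca_j/M$ and $a_j-a_{j+1}\le4wa_j/\gamma$.

Take $\tau=jw$. Given $T>\tau$, the next window is standard with probability $1-O(M^{-1/2})$. A change of measure gives, for every $y$,
$$\operatorname*{avg}_\sigma\mathbb P_{\tau,\sigma}(T\le\tau+w\mid T>\tau)\le o(1)+\sup\mathbb P_\sigma(\bar{\mathcal L}>y)+\frac{4yw}\gamma,$$
where the supremum is over standard windows.

If $s>0$, convexity gives $\mathcal F(c)\le cs/d(s)<s$. Take $y=e^{s'M}$ with $\mathcal F(c)<s'<s$, and use Theorem 4.3(i). If $s=0$, take $y=\sqrt{\gamma/M}$ and use Theorem 4.3(ii). In both cases the right side tends to zero, so $\mathrm{EDD}(T)\ge(1-o(1))cM$. ∎

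## Appendix F. Proof of Theorem 4.5

We first study $d(0)$, using only the scalar channel $r\varsigma+B_r$. Put
$$A=\frac1{f(1-f)},\qquad m_3=\mathbb E\varsigma^3.$$
Then $\varsigma^2=1+m_3\varsigma$ and $m_3^2+4=A$. Condition (4.2) reads $A\le6+3h/2$.

The posterior mean $m_r$ and variance $v_r$ satisfy
$$v_r=1+m_3m_r-m_r^2,\qquad dm_r=v_r\,d\tilde B_r.$$
As in Lemma D.2, $2\psi'(r)=\mathbb Em_r^2$. Hence $\psi(0)=\psi'(0)=0$ and $2\psi''(r)=y(r):=\mathbb Ev_r^2$. Since $(m_3-2m_r)^2=A-4v_r$, Itô's formula and Jensen's inequality give
$$y'=Ay-6\,\mathbb Ev_r^3\le y(A-6\sqrt y),\qquad y(0)=1,\qquad y'(0)=A-6.\tag{F.1}$$
It follows that $\psi(r)=r^2/4+(A-6)r^3/12+o(r^3)$. Therefore, as $q\to0$,
$$\psi^*(q)=\frac{q^2}4-\frac{A-6}{12}q^3+o(q^3),\qquad c_*\Phi(q)=\frac{q^2}4-\frac h8q^3+O(q^4).\tag{F.2}$$
In particular, $d(0)\le c_*$. Since $y$ is bounded, $\psi^*(q)\ge q^2/C$, so also $d(0)>0$.

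If $A>6+3h/2$, then (F.2) gives $\psi^*(q)<c_*\Phi(q)$ for small $q$. Hence $d(0)<c_*$.

If $A\le6+3h/2$, then (F.1) gives $y'\le3hy/2$ whenever $y\ge1$. For $0\le r<2/h$, this yields
$$y(r)\le e^{3hr/2}\le(1-hr/2)^{-3}.$$
Integrating twice,
$$\psi(r)\le\frac{r^2}{4(1-hr/2)}.$$
For any $q\in(0,1]$, put $z=\sqrt{1+hq}$ and $r=2(1-1/z)/h$. Then
$$\psi^*(q)\ge\frac{rq}2-\frac{r^2z}4=\frac{(z-1)^2}{h^2}=c_*\Phi(q).$$
Hence $d(0)=c_*$. The remaining assertions follow from Theorems 4.2 and 4.4. ∎
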